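# Unbiased Tail Estimation for Sums of Non-negative Random Variables with an Arbitrary Independent Number of Summands

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably efficient Monte Carlo methods for the tail of a heavy-tailed random sum usually require a light-tailed number of summands. We remove this requirement, together with all conditions on the tail of the summands. Let the $X_i$ be non-negative, independent and identically distributed, and let $N\ge1$ be independent of them. We assume exact real arithmetic and unit-cost evaluation of the two quantile functions and of the truncated means $E[\min(X_1,x)]$. We construct an unbiased estimator of $P(X_1+\cdots+X_N>b)$ with relative variance at most $\varepsilon$ and with expected work per replication bounded by an absolute constant. It needs a deterministic set-up whose work is polynomial in $1/\varepsilon$ and $\log(1/P(X_1>b))$, uniformly over all laws of $N$. If the summands have a density and a regularly varying tail of index $\alpha\ne1$, the truncated means are not needed. In that case the constants depend on the summand law, and the mean is used when $\alpha>1$. The estimator is not a change of measure on the summands, and an example shows that such schemes cannot achieve these bounds.

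## 1 Introduction

Let $S_n=X_1+\cdots+X_n$, where the $X_i$ are non-negative, independent and identically distributed (iid) with law $F$ and tail $\bar F$. Let $N\geq 1$ be an integer random variable independent of them. The quantity to be estimated is
$$\rho_b\doteq P(S_N>b).$$
The number of replications that an unbiased estimator $\hat\rho_b$ needs for a given relative precision is proportional to $E[\hat\rho_b^2]/\rho_b^2-1$. For crude Monte Carlo this is $1/\rho_b-1$. The estimator is called *asymptotically optimal* if
$$\lim_{b\to\infty}E[\hat\rho_b^2]/\rho_b^2=1.\tag{1.1}$$

Dupuis, Leder and Wang [9, Theorem 4.1] considered regularly varying $\bar F$ and assumed $E[z^N]<\infty$ for some $z>1$. For each $\varepsilon>0$ they gave an importance sampling scheme for which the limit in (1.1) is at most $1+\varepsilon$. Its expected work per replication is bounded in $b$.

The limit 1 has since been attained for regularly varying summands by Juneja [14] for fixed and geometric $N$, and by Hult and Svensson [13] for fixed $N$. Hartinger and Kortschak [12] proved it for the Asmussen–Kroese estimator [2] with fixed $N$, and rates are given in [1]. Blanchet and Li [4] obtained bounded relative error for all subexponential summands and light-tailed $N$. Gudmundsson and Hult [11] estimate $1/\rho_b$ by Markov chain Monte Carlo, with vanishing normalized variance when the sum and the maximum have equivalent tails. Long deterministic sums in a large deviation regime are treated in [5].

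Two things change when $N$ is unrestricted. First, the event need no longer be caused by one large summand, since a large $N$ can cause it as well [21]. Second, the relevant values of $N$ can grow with $b$, so generating the summands is itself expensive. Approximation schemes for sums of general independent variables [17], and for the related knapsack counting problem [10, 7], also take time at least linear in the number of summands. Devroye [8] generates iid sums in constant expected time, but under analytic assumptions on the summand law.

The main result, Theorem 4.1, holds for **every** $F$ on $[0,\infty)$ and **every** $N$, given the two quantile functions and the truncated means of $F$. It provides an unbiased estimator with
$$E[\hat\rho_b^2]\le(1+\varepsilon)\rho_b^2$$
and bounded expected work per replication, after a set-up polynomial in $1/\varepsilon$ and $\log(1/\bar F(b))$. All constants are absolute. In particular, for regularly varying tails, (1.1) holds uniformly over all laws of $N$ with a set-up polynomial in $\log b$. We know of no earlier estimator that has even bounded relative error for all $N$ at polylogarithmic cost.

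The estimator is not a likelihood ratio for the summands, and it can take negative values. Some departure from the form used in [9] is necessary. The Appendix gives examples in which every change of measure that generates the summands one at a time, and has bounded relative error, needs work of order at least $b$. Our results are complexity bounds in exact arithmetic. The exponents are large, and we make no claim about practical speed.

The paper is organized as follows. Section 2 defines a compressed convolution. Section 3 shows that repeated compressed squaring approximates the tail of $S_n$ with only logarithmic losses in $n$, and at a better rate than Monte Carlo. Section 4 treats random $N$ and uses this rate to remove the bias. Section 5 dispenses with the truncated means for summands with a density and a regularly varying tail.

## 2 Problem setup

For a law $\mu$ on $\mathbb R$ let
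$$Q_\mu(u)\doteq\inf\{x:\mu((x,\infty))\le u\},\qquad 0<u<1,$$
with $Q_\mu(0)=+\infty$ and $Q_\mu(1)=-\infty$. This function is non-increasing, and $Q_\mu(U)$ has law $\mu$ when $U$ is uniform on $(0,1)$. Write $Q$ and $Q_N$ for the quantile functions of $X_1$ and $N$, and put $H(x)\doteq E[\min(X_1,x)]$. Then
$$\int_u^1Q(v)\,dv=H(Q(u))-uQ(u).\tag{2.1}$$

One unit of *work* is an arithmetic operation or comparison of reals, a table look-up, a uniform variate, or an evaluation of $Q$, $Q_N$ or $H$.

Rarity is measured by an integer $\ell\ge1$ supplied to the algorithm. We call $\ell$ *admissible* if
$$P\big(S_{\min(N,2^\ell)}>b\big)\ge2^{-\ell}.\tag{2.2}$$
Every larger integer is then admissible too. If $\bar F(b)>0$, then
$$\ell_b\doteq1+\lceil\log_2(1/\bar F(b))\rceil$$
is admissible for every $N$.

The letter $C$ denotes a constant that may change from line to line. It is absolute except in Section 5 and the Appendix. We use three standard inequalities [6].

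- *Bernstein.* For $L\geq1$, a sum of independent centered variables bounded by $a$, with total variance $V$, exceeds $C(\sqrt{VL}+aL)$ in absolute value with probability at most $2^{-6L}$.
- *Chernoff.* A binomial variable $Z$ satisfies $P(Z\ge x)\le2^{-x}$ for $x\ge6E[Z]$.
- *Efron–Stein.* The variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling one variable.

### 2.1 A parameterized family of compressed convolutions

Fix an integer $L$, put $D=5L$, and let $K$ be a power of two with $4\le K\le2^L$. Given a law $\mu$, an interval $I=(u,v)\subset(0,1)$ has *length* $|I|=v-u$, *range* $R(I)=[Q_\mu(v),Q_\mu(u)]$ and *width* $Q_\mu(u)-Q_\mu(v)$. Let $\mu_I$ be the law of $Q_\mu(U)$ for $U$ uniform on $I$.

**Cells.** Generation $d$ consists of $4K$ intervals of length $w_d=2^{-d}/(4K)$, and generation 0 partitions $(0,1)$. For $d<D$, mark the $K$ leftmost intervals and the $K$ widest of the other $3K$, breaking ties from the left. The $2K$ unmarked intervals are the *cells of generation $d$*. The marked ones are bisected to form generation $d+1$. The intervals of generation $D$ are the *terminal cells*, and their total length is $2^{-D}$.

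The cells partition $(0,1)$ up to endpoints. Intervals touching 0 or 1 are always marked, so non-terminal cells have bounded range. For $d<D$ the construction gives two properties.

**(P1)** The interval $(0,Kw_d)$ is a union of cells, and the cells of generation $d$ lie to its right.

**(P2)** If $h_d$ is the largest width of a cell of generation $d$, there are $K$ disjoint intervals of length $w_d$ and width at least $h_d$.

**Pairs.** Given two laws $\mu,\mu'$, a *pair* $c=(I,I')$ consists of a cell of each. Its weight is $|c|=|I||I'|$ and its range is $R(c)=R(I)+R(I')$. Thus
$$\mu*\mu'=\sum_c|c|\;\mu_I*\mu'_{I'}.$$
A pair is *terminal* if either of its cells is. Given an integer $M\ge1$, a non-terminal pair is *frequent* if $MK^2|c|\ge K^{1/3}$, and *sparse* otherwise.

**Compression.** Suppose $\mu,\mu'$ have finite support. There is a law $\hat\mu_I$, carried by at most $L+1$ atoms of $\mu_I$, with the same moments as $\mu_I$ up to order $L$. Indeed, among any $L+2$ atoms the vectors $(1,x,\dots,x^L)$ are linearly dependent, and the weights can be moved along a dependence until one vanishes. This takes $O(L^3)$ work per removed atom. Define the random law
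$$T_{K,M}(\mu,\mu')\doteq\sum_c|c|\,\eta_c.$$
Here $\eta_c=\hat\mu_I*\hat\mu'_{I'}$ if $c$ is frequent. Otherwise $\eta_c$ is the point mass at $Q_\mu(U_c)+Q_{\mu'}(U_c')$, where $(U_c,U'_c)$ is uniform on $I\times I'$, independently over pairs.

Laws are stored as sorted lists with cumulative weights. There are $O(K^2L^2)$ pairs, so the output has $O(K^2L^4)$ atoms. For inputs of that size the work is $O(K^2L^7)$. When $M=1$ no pair is frequent, and the inputs are accessed only by binary search. The work is then $O(K^2L^3)$ for any inputs with $2^{O(L)}$ atoms.

**Remark 2.1** Several ingredients are borrowed. Local moment-preserving reduction is Carathéodory's construction, used as in Litterer and Lyons [18]. Adaptive bisection for monotone functions goes back to Novak [20]. The variance gain from stratifying a sorted state jointly with the next input is due to L'Ecuyer, Lécot and Tuffin [16]. Compressing intermediate distributions is standard in approximate counting [17, 10]. Lemma 3.2 below is a relative-error analogue of Kesten's concentration inequality [15]. What has to be shown here is that the compression error is not amplified when the compressed law is convolved with itself many times.

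## 3 Relative error bounds for fixed $n$

From now on $L$ exceeds a sufficiently large absolute constant. Let $\mathcal G$ be the class of non-decreasing functions $g:\mathbb R\to[2^{-L},1]$. Write $\mu[g]=\int g\,d\mu$ and $g_y=g(\cdot+y)$. If $g\in\mathcal G$ and $\sigma$ is a law, then $x\mapsto\sigma[g_x]$ is again in $\mathcal G$.

### 3.1 Repeated squaring

Assume
$$L^6\le K\le2^{L/2}.\tag{3.1}$$
Form the cells of $F$ with $K^2$ in place of $K$. Let $x_I$ be the value of $Q$ at the midpoint of $I$, and put $F^\circ\doteq\sum_I|I|\delta_{x_I}$.

For $0\le j\le L$, call a generation $d<D$ *dense* (for $j$) if $2^{j-d-2}\ge L^4$. Set
$$\beta_j\doteq\sum_{I\text{ a cell of a dense generation}}\ \int_I(Q(u)-x_I)\,du.\tag{3.2}$$
These numbers are computed from (2.1), and this is the only use of $H$.

Let $\mu_{j,0}$ be $F^\circ$ translated by $\beta_j$. Using fresh randomness at each step, define the *tables*
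$$\mu_{j,k+1}\doteq T_{K,\,2^{j-k-1}}(\mu_{j,k},\mu_{j,k}),\qquad0\le k<j.$$
All the tables together take $O(K^2L^9)$ work. If $2^j\le n<2^{j+1}$ has binary expansion $n=\sum_{k\in B(n)}2^k$, let $F_n$ be the convolution of the $\mu_{j,k}$ with $k\in B(n)$.

**Proposition 3.1** *Assume (3.1). For $1\le n\le2^L$ and $g\in\mathcal G$, the error $\xi=F_n[g]/F^{*n}[g]-1$ satisfies*
$$|\xi|\le CL^3K^{-2/3},\qquad\|\xi\|_2\le CL^2K^{-7/6}.$$
*The first bound holds for every value of the uniform variables.*

The exponent $7/6$ exceeds 1 while the work is quadratic in $K$. This is what will allow the bias to be removed. We prove four lemmas and then return to the proposition. The first two require only $4\le K\le2^L$.

**Lemma 3.2** *Suppose that, for a law $\mu$, there are $K$ disjoint intervals of length $w$ and width at least $h$. Let $m\le2^L$ and $\lambda\doteq mKw\ge L^2$. Then for $g\in\mathcal G$, $z\ge1$ and $|y|\le zh$,*
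$$\left|\log\frac{\mu^{*m}[g_y]}{\mu^{*m}[g]}\right|\le\frac{Cz\sqrt L}{K\sqrt\lambda}.$$

**Proof.** By monotonicity and iteration it suffices to treat $y=h$ and $z=1$. Number the intervals from right to left, and let $Y_i$ have the law $\mu_I$ of the $i$th. The range of interval $i+1$ separates $Y_i$ from $Y_{i+2}$, so $Y_i+h\le Y_{i+2}$.

Put $k=K/4$, $G(x)=\mu^{*(m-1)}[g_x]$ and $a_i=E[G(Y_i)]$. The $a_i$ are non-decreasing, so
$$\sum_{i=k+1}^{2k}\big(E[G(Y_i+h)]-a_i\big)\le\sum_{i=k+1}^{2k}(a_{i+2}-a_i)\le2(a_{3k+1}-a_k)\le\frac2k\Big(\sum_{i>3k}a_i-\sum_{i\le k}a_i\Big).$$
Write $S=\sum_{p\le m}Q_\mu(U_p)$ with independent uniforms $U_p$. Let $Z^-,Z^0,Z^+$ count the $U_p$ that fall in the intervals with $i\le k$, $k<i\le2k$ and $i>3k$, respectively. Multiplying the last display by $mw$ gives
$$E\big[Z^0(g(S+h)-g(S))\big]\le\frac8K\,E\big[(Z^+-Z^-)g(S)\big].$$

Each count is binomial with mean $\lambda/4$. Outside an event of probability at most $2^{-5L}$, all three are within $C\sqrt{\lambda L}$ of that mean, and in particular $Z^0\ge\lambda/8$. Hence
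$$\frac\lambda8\Big(E[g(S+h)]-E[g(S)]-2^{-5L}\Big)\le\frac8K\Big(C\sqrt{\lambda L}\,E[g(S)]+m2^{-5L}\Big).$$
Since $\lambda\le m\le2^L$, we have $E[g(S)]/(K\sqrt\lambda)\ge2^{-5L/2}$. The additive terms are therefore absorbed, and the claim follows. ■

Given $\mu,\mu'$, call a mixture $\eta=\sum_c|c|\eta_c$ *compatible* if each $\eta_c$ is a law on $R(c)$. For $m\le2^L$ and $g\in\mathcal G$, put $\Psi(\eta)=\eta^{*m}[g]$. The terminal pairs have total weight at most $2^{1-D}$. Changing their components therefore changes $\Psi$ by at most
$$m2^{1-D}\le2^{1-3L}\Psi(\eta).\tag{3.3}$$

**Lemma 3.3** *Let $L\le\lambda\le K/L^2$, and let $\mathcal S$ be a set of non-terminal pairs with $mK^2|c|\le\lambda$. Let $\eta,\eta'$ be compatible, with the same components outside $\mathcal S$, and put $\xi=\Psi(\eta')/\Psi(\eta)-1$. Then*
$$|\xi|\le CL^2\lambda/K.$$
*If $\eta$ is fixed and the $\eta'_c$, $c\in\mathcal S$, are independent random laws with means $\eta_c$, then*
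$$\|\xi\|_2\le C\big(L\lambda K^{-3/2}+L^2\lambda^2K^{-2}\big).$$

**Proof.** Put $\theta=7\lambda/K^2$. For a compatible $\zeta$ and $1\le i\le\min(2,m)$, let $G_i(x)=\zeta^{*(m-i)}[g_x]$.

Take $c\in\mathcal S$ with cells of generations $d,d'$, and let $x^*=Q_\mu(Kw_d)+Q_{\mu'}(Kw_{d'})$. By (P1), $R(c)\subset(-\infty,x^*]$. The pairs contained in $(0,Kw_d)\times(0,Kw_{d'})$ have ranges in $[x^*,\infty)$ and total weight $K^2|c|$.

Generate $S\sim\zeta^{*m}$ by choosing for each summand a pair and then a point. Let $Z$ count the summands whose pair lies in that rectangle, so that $E[Z]\le\lambda$. With $(m)_1=m$ and $(m)_2=m(m-1)$, Chernoff's bound gives
$$(m)_i(K^2|c|)^iG_i(ix^*)\le E[Z^ig(S)]\le(6\lambda)^i\Psi(\zeta)+m^22^{-6\lambda}\le(7\lambda)^i\Psi(\zeta).$$
That is,
$$(m)_i|c|^iG_i(ix^*)\le\theta^i\Psi(\zeta).\tag{3.4}$$

Let $o_c(\zeta)$ be $m|c|$ times the oscillation of $G_1$ on $R(c)$. The pairs of generations $(d,d')$ form a $2K\times2K$ array, ordered by position. Along each of its $4K-1$ diagonals on which both indices increase, the ranges are ordered and overlap at most in endpoints. The oscillations on a diagonal thus sum to at most $G_1(x^*)$. By (3.4),
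$$o_c(\zeta)\le\theta\Psi(\zeta),\qquad\sum_{c\in\mathcal S}o_c(\zeta)\le4KD^2\theta\,\Psi(\zeta).\tag{3.5}$$

The segment from $\eta$ to $\eta'$ consists of compatible laws $\zeta$. The derivative of $\Psi$ along it is $\sum_cm|c|(\eta_c'-\eta_c)[G_1]$. By (3.5) the logarithmic derivative is at most $4KD^2\theta\le CL^2\lambda/K\le C$ in absolute value. This proves the first claim. It also shows that $\Psi\le C\Psi(\eta)$ for all the laws used below.

If $\zeta'$ differs from $\zeta$ in a single component $c\in\mathcal S$, Taylor's formula and (3.4) with $i=2$ give
$$\big|\Psi(\zeta')-\Psi(\zeta)-m|c|(\zeta'_c-\zeta_c)[G_1]\big|\le C\theta^2\Psi(\eta).\tag{3.6}$$
When $m=1$ the left side is zero.

Replace the components of $\eta$ by those of $\eta'$ one at a time. By independence, each linear term in (3.6) has mean zero. There are at most $4K^2D^2$ steps, so $|E[\xi]|\le CK^2L^2\theta^2$. The Efron–Stein inequality, together with (3.5) and (3.6) at $\zeta=\eta'$, gives
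$$\operatorname{var}(\xi)\le\frac{C}{\Psi(\eta)^2}E\Big[\sum_{c\in\mathcal S}o_c(\eta')^2\Big]+CK^2L^2\theta^4\le CKL^2\theta^2+CK^2L^2\theta^4.$$
Substituting the value of $\theta$ proves the second claim. ■

### 3.2 The error of the tables

**Lemma 3.4** *Assume (3.1). Let $M\le m<2M$, $m\le2^L$ and $g\in\mathcal G$, and put*
$$\xi=\frac{T_{K,M}(\mu,\mu')^{*m}[g]}{(\mu*\mu')^{*m}[g]}-1.$$
*Then $|\xi|\le CL^2K^{-2/3}$ always, and $\|\xi\|_2\le CLK^{-7/6}$. If $M=m=1$, then also $E[\xi]=0$ and $\|\xi\|_2\le CL^2K^{-3/2}$.*

**Proof.** Let $\nu=\mu*\mu'$, and let $\nu_1$ be obtained from $\nu$ by compressing only the frequent pairs. Let $h$ be the largest width of a cell that occurs in a frequent pair. If there is no such pair, or if $h=0$, then $\nu_1=\nu$.

Otherwise let $W$ be centered normal with standard deviation $2h$, and put $\tilde g(x)=E[g(x+W)]$. The $p$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{p!}$, so $|\tilde g^{(p)}|\le(2h)^{-p}\sqrt{p!}$. The same bound holds for every average of translates of $\tilde g$.

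On the range of a frequent pair, which has length at most $2h$, such a function is within $1/\sqrt{(L+1)!}$ of a polynomial of degree $L$. Compression preserves the integrals of these polynomials. Replacing the $m$ factors one at a time therefore gives, for every $x$,
$$\big|\nu_1^{*m}[\tilde g_x]-\nu^{*m}[\tilde g_x]\big|\le\frac{2m}{\sqrt{(L+1)!}}\le2^{-4L}.$$
For $y=6h\sqrt L$ we have $P(|W|>y)\le2^{-4L}$. Since $g$ is monotone, taking $x=\pm y$ yields
$$\nu^{*m}[g_{-2y}]-3\cdot2^{-4L}\le\nu_1^{*m}[g]\le\nu^{*m}[g_{2y}]+3\cdot2^{-4L}.$$

By symmetry we may suppose that $h$ is the width of a cell of $\mu$, of generation $d$, in a frequent pair $c$. Then $mKw_d\ge MK^2|c|\ge K^{1/3}\ge L^2$. By (P2), Lemma 3.2 applies to $\mu$ with $z=12\sqrt L$ and the function $x\mapsto\mu'^{*m}[g_x]$. It gives
$$\big|\nu_1^{*m}[g]/\nu^{*m}[g]-1\big|\le CLK^{-7/6}.$$

The law $\nu_1$ is compatible. Its sparse pairs are handled by Lemma 3.3 with $\lambda=2K^{1/3}$. They contribute at most $CL^2K^{-2/3}$ always, and at most
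$$C(LK^{-7/6}+L^2K^{-4/3})\le CLK^{-7/6}$$
in $L^2$. The terminal pairs are covered by (3.3).

If $M=m=1$, no pair is frequent and the mean of $T_{K,1}(\mu,\mu')$ is $\nu$. Lemma 3.3 with $\lambda=L$, and (3.3), give the last bound. ■

**Lemma 3.5** *Assume (3.1). If $2^j\le n<2^{j+1}$, $n\le2^L$ and $g\in\mathcal G$, then*
$$\big|\mu_{j,0}^{*n}[g]/F^{*n}[g]-1\big|\le CL^6K^{-2}\le CLK^{-7/6}.$$

**Proof.** All cells in this proof have parameter $K^2$. Let $F'$ be obtained from $F$ by replacing $F_I$ with $\delta_{x_I}$ for the cells of dense generations only. Construct $S\sim F^{*n}$ and $S'\sim F'^{*n}$ from the same uniforms. Then
$$S-S'-n\beta_j=\sum_{d\text{ dense}}\Delta_d,$$
where $\Delta_d$ is a sum of $n$ independent centered variables bounded by $2h_d$. Its variance is at most $2\lambda_dh_d^2$, where $\lambda_d=n2^{-d-2}\ge L^4$.

By Bernstein's inequality, outside an event of probability at most $2^{-4L}$ we have $|\Delta_d|\le y_d\doteq Ch_d\sqrt{\lambda_dL}$ for all dense $d$. By (P2) and Lemma 3.2, translating any $f\in\mathcal G$ by $\pm y_d$ changes $\log F^{*n}[f]$ by at most $CL/K^2$. Applying this successively to the dense generations gives
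$$\big|F'^{*n}[g_{n\beta_j}]/F^{*n}[g]-1\big|\le CL^2K^{-2}.$$

Both $F'$ and $F^\circ$ are compatible for the two laws $F$ and $\delta_0$. They differ only on terminal pairs and on pairs $c=(I,I')$ with $nK^4|c|\le nK^2|I|<2L^4$. Apply Lemma 3.3 with parameter $K^2$ and $\lambda=2L^4$, and then (3.3). Replacing $F'$ by $F^\circ$ thus costs a relative error of at most $CL^6K^{-2}$. Finally, $(F^\circ)^{*n}[g_{n\beta_j}]=\mu_{j,0}^{*n}[g]$. ■

**Proof of Proposition 3.1.** Let $\sigma_k$ be the convolution of the $\mu_{j,i}$ with $i\in B(n)$ and $i<k$. Define
$$V_k\doteq\big(\sigma_k*\mu_{j,k}^{*\lfloor n/2^k\rfloor}\big)[g].$$
Then $V_0=\mu_{j,0}^{*n}[g]$ and $V_j=F_n[g]$.

For $k<j$, condition on $\mu_{j,0},\dots,\mu_{j,k}$. Put $m=\lfloor n/2^{k+1}\rfloor$ and $f(x)=\sigma_{k+1}[g_x]$. Then
$$V_k=(\mu_{j,k}*\mu_{j,k})^{*m}[f],\qquad V_{k+1}=\mu_{j,k+1}^{*m}[f],\qquad2^{j-k-1}\le m<2^{j-k}.$$
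So $V_{k+1}=(1+\xi_k)V_k$, where $\xi_k$ obeys the bounds of Lemma 3.4. Since $|\xi_k|\le C/L^2$ and $j\le L$, we have $V_k\le CV_0$ for all $k$. Hence $|V_j/V_0-1|\le C\sum_k|\xi_k|$. Both claims now follow from Lemmas 3.4 and 3.5. ■

## 4 Estimation for random $N$

Let $\ell$ be admissible. Increasing it if necessary, we assume that it exceeds a large absolute constant. For a power of two $t\ge\ell^{20}$, set
$$L=3\ell+10\log_2t,\qquad K=t^5,\qquad g=2^{-L}+(1-2^{-L})I_{(b,\infty)}.$$
Then $L\le Ct^{1/20}$ and $L^3\le t$. Condition (3.1) holds for $K$, and also with $t^2$ in place of $K$.

**Algorithm.** A biased estimate $Y_t$ is formed as follows.

- Build the tables of Section 3.1.
- Split each interval $(2^{-i-1},2^{-i})$, $0\le i<D$, into $t^6$ equal strata. For a stratum $A$ with midpoint $u_A$, put $n_A=\min(Q_N(u_A),2^L)$.
- Independently for each $A$, choose $j$ with $2^j\le n_A<2^{j+1}$ and start from $\sigma=\delta_0$. For each $k\in B(n_A)$ in turn, replace $\sigma$ by $T_{t^2,1}(\sigma,\mu_{j,k})$. Let $Y(A)$ be the final value of $\sigma[g]$.
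- Return $Y_t=\sum_A|A|\,Y(A)$.

The tables take $O(L^9t^{10})$ work. Each of the $Dt^6$ strata takes $O(L^4t^4)$, so the total is $O(L^9t^{10})$.

The bias is removed by the randomized telescoping of McLeish [19] and Rhee and Glynn [22]. Let $P(\Gamma=k)=\pi_k\doteq(2^{11}-1)2^{-11k}$ for $k\ge1$. With three independent runs, define
$$Z_t\doteq Y_t+\frac{Y_{2^\Gamma t}-Y_{2^{\Gamma-1}t}}{\pi_\Gamma}.$$

The *set-up* computes one deterministic number $y$, namely the value of $Y_{t^{18}}$ when every uniform variable is replaced by the midpoint of its interval. A *replication* draws an independent Bernoulli variable $\chi$ with mean $q=L^{-9}t^{-10}$ and returns
$$\hat\rho_b\doteq y+\frac\chi q\,(Z_t-y).$$
The variable $Z_t$ is generated only when $\chi=1$.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let the $X_i$ be iid with any law on $[0,\infty)$, and let $N\ge1$ be any integer random variable independent of them. Suppose that $Q$, $Q_N$ and $H$ can be evaluated. Let $\ell$ be admissible, for example $\ell=\ell_b$ when $\bar F(b)>0$, and let $0<\varepsilon<1$. In each part below, $t$ is chosen as a function of $\ell$ and $\varepsilon$ only.*

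*(a) The estimator $Z_t$ is unbiased and satisfies $E[Z_t^2]\le(1+\varepsilon)\rho_b^2$. It needs no set-up, and its expected work is at most $C\ell^C\varepsilon^{-7/8}$.*

*(b) The estimator $\hat\rho_b$ is unbiased and satisfies $E[\hat\rho_b^2]\le(1+\varepsilon)\rho_b^2$. Its expected work per replication is at most $C$, and its set-up takes work at most $C(\ell/\varepsilon)^C$.*

If $F$ has unbounded support, take $\ell=\ell_b$ and $\varepsilon=1/\ell_b$ in part (b). Then (1.1) holds uniformly over all laws of $N$, which may even depend on $b$. The proof of the theorem rests on the following estimate.

**Lemma 4.2** *We have $|Y_t/\rho_b-1|\le Ct^{-1/3}$ for every value of the uniform variables, and $\|Y_t/\rho_b-1\|_2\le CL^2t^{-35/6}$.*

**Proof.** Put $v(n)=F^{*n}[g]$, which is non-decreasing because the summands are non-negative. Then $f(u)=v(\min(Q_N(u),2^L))$ is non-increasing. Let $\tilde\rho=\int_0^1f$.

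By (2.2), both $\rho_b$ and $P(S_{2^\ell}>b)$ are at least $2^{-\ell}$. Splitting the summands into blocks of size $2^\ell$ gives
$$P(S_{2^L}\le b)\le(1-2^{-\ell})^{2^{L-\ell}}\le2^{2\ell-L}.$$
Therefore
$$|\tilde\rho-\rho_b|\le2^{-L}+2^{2\ell-L}\le2t^{-10}\rho_b.\tag{4.1}$$

Monotonicity gives $uf(u)\le\tilde\rho$ and $\sum_i2^{-i-1}f(2^{-i-1})\le2\tilde\rho$. The oscillations of $f$ on the strata of $(2^{-i-1},2^{-i})$ sum to at most $f(2^{-i-1})$. Since also $\tilde\rho\ge2^{-L}$,
$$|A|\,v(n_A)\le t^{-6}\tilde\rho,\qquad\Big|\sum_A|A|v(n_A)-\tilde\rho\Big|\le2^{-D}+2t^{-6}\tilde\rho\le3t^{-6}\tilde\rho.\tag{4.2}$$

Let $\bar Y=\sum_A|A|F_{n_A}[g]$. By Proposition 3.1 and Minkowski's inequality, $\bar Y$ differs from $\sum_A|A|v(n_A)$ by at most $CL^3t^{-10/3}\rho_b$ always, and by at most $CL^2t^{-35/6}\rho_b$ in $L^2$.

Now condition on the tables and fix $A$. At each stage, convolve the current $\sigma$ with the tables still to be used, and integrate $g$. By Lemma 3.4 with parameter $t^2$ and $M=m=1$, these numbers form a martingale from $F_{n_A}[g]$ to $Y(A)$. It has at most $L+1$ steps. Each relative increment is bounded by $CL^2t^{-4/3}\le C/L^2$ and has conditional second moment at most $CL^4t^{-6}$. Thus
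$$|Y(A)-F_{n_A}[g]|\le CL^3t^{-4/3}v(n_A),$$
and the conditional variance of $Y(A)$ is at most $CL^5t^{-6}v(n_A)^2$.

The $Y(A)$ are conditionally independent, so (4.2) yields
$$|Y_t-\bar Y|\le CL^3t^{-4/3}\rho_b,\qquad E[(Y_t-\bar Y)^2]\le CL^5t^{-6}\sum_A|A|^2v(n_A)^2\le CL^5t^{-12}\rho_b^2.$$
Adding the errors and using $L^3\le t$ completes the proof. ■

**Proof of Theorem 4.1.** Replacing $t$ by $2^kt$ replaces $L$ by $L+10k\le(1+k)L$. Lemma 4.2 therefore gives
$$E[(Z_t-\rho_b)^2]\le CL^4t^{-35/3}\rho_b^2\sum_{k\ge0}(1+k)^42^{(11-35/3)k}\le CL^4t^{-35/3}\rho_b^2.\tag{4.3}$$
In particular $Z_t$ is integrable, and its mean telescopes to $\lim_kE[Y_{2^kt}]=\rho_b$. Its expected work is at most
$$CL^9t^{10}\sum_{k\ge0}(1+k)^92^{(10-11)k}\le CL^9t^{10}.\tag{4.4}$$

For (a), note that $L\le C\ell\log t$, so the right side of (4.3) is at most $C\ell^4t^{-23/2}\rho_b^2$. Take $t$ to be the least power of two above $\ell^{20}(C/\varepsilon)^{2/23}$. The relative variance is then at most $\varepsilon$. Since $20/23<7/8$, (4.4) is at most $C\ell^C\varepsilon^{-7/8}$.

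For (b), unbiasedness follows from that of $Z_t$. The expected work is bounded by (4.4) and the choice of $q$. Lemma 4.2 gives $|y-\rho_b|\le Ct^{-6}\rho_b$. Hence
$$\operatorname{var}(\hat\rho_b)\le\frac{E[(Z_t-y)^2]}q\le CL^{13}t^{-5/3}\rho_b^2\le\frac Ct\rho_b^2.$$
Take $t$ to be the least power of two above $\max(\ell^{20},C/\varepsilon)$. The set-up takes $O(L^9t^{180})$ work, which is polynomial in $\ell/\varepsilon$. ■

## 5 Regularly varying tails

We now adopt the assumptions on the summands made in [9]: $F$ has a density, and for some $\alpha>0$,
$$\lim_{x\to\infty}\bar F(ax)/\bar F(x)=a^{-\alpha}\quad\text{for all }a>0.\tag{5.1}$$
The law of $N$ remains arbitrary. In this section the constants, including the lower bounds on $L$ and $\ell$, may depend on $F$ but not on $N$ or $b$.

**Theorem 5.1** *Suppose that $F$ has a density and satisfies (5.1). Then both conclusions of Theorem 4.1 can be achieved without evaluating $H$, as follows.*

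- *If $\alpha<1$, only $Q$ and $Q_N$ are used.*
- *If $\alpha>1$, only $Q$, $Q_N$ and the number $E[X_1]$ are used.*
- *If $\alpha=1$, only $Q$ and $Q_N$ are used. The work in (a) and the set-up in (b) acquire a factor $C_\gamma2^{\gamma\ell}$, where $\gamma>0$ is arbitrary.*

**Proof.** We replace $\beta_j$ by a number $\beta_j'$. If there is no dense generation, or if $\alpha\le1$, let $\beta'_j=0$. Otherwise let $\beta_j'$ be $E[X_1]$ minus the mean of $F^\circ$.

When $\alpha>1$ we also take $D=\kappa L$, with a fixed integer $\kappa\ge5$ so large that $\int_0^{2^{-D}}Q\le C2^{-2L}$. This is possible because $X_1$ has a finite moment of some order above 1. It changes only the constants in the earlier sections.

Let $2^j\le n<2^{j+1}$, $n\le2^L$, and $s=n(\beta'_j-\beta_j)$. The replacement turns $\mu_{j,0}^{*n}[g]$ into $\mu_{j,0}^{*n}[g_s]$. By Lemma 3.5, the earlier proofs remain valid once we show that
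$$\big|F^{*n}[g_s]/F^{*n}[g]-1\big|\le CK^{-7/6}\quad\text{for all }g\in\mathcal G.\tag{5.2}$$
If there is no dense generation then $s=0$, so assume $n\ge L^4$.

We use two facts from [3, Theorems 1.5.6 and 1.5.12]. First, $a(x)\doteq Q(1/x)$ is regularly varying with index $1/\alpha$, and $x\bar F(a(x))\to1$. Second, Potter's bounds say that if $V$ is regularly varying with index $p$ and $\delta>0$, then $V(x)/V(x')$ lies between constant multiples of $(x/x')^{p-\delta}$ and $(x/x')^{p+\delta}$ for all sufficiently large $x\ge x'$.

*Step 1: the size of $s$.* Put $u_d=2^{-d-2}$. The cells of generation $d<D$ have length $u_d/K^2$, and their ranges are non-overlapping subintervals of $[0,Q(u_d)]$. So
$$\sum_{I\text{ of generation }d}\ \int_I|Q(u)-x_I|\,du\le u_dQ(u_d)/K^2.$$

If $\alpha\le1$, only dense generations contribute to $s$, and they have $u_d\ge1/n$. Potter's bounds give $nu_dQ(u_d)\le Cn^\delta a(n)$. Here $\delta=0$ if $\alpha<1$, while for $\alpha=1$ any $\delta\in(0,1/10]$ is allowed, with $C$ depending on $\delta$.

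If $\alpha>1$, set $\delta=0$. Only the non-dense generations and the terminal cells contribute. The former have $u_d<2L^4/n$, so $nu_dQ(u_d)\le CL^4a(n)$. This follows from monotonicity when $u_d\ge1/n$, and from Potter's bounds otherwise. Since $|I|x_I\le2\int_IQ$, the terminal cells contribute at most $2n\int_0^{2^{-D}}Q\le CK^{-2}$.

Let $k=\lfloor n/L^2\rfloor\ge L^2$. Then $a(n)\le CL^{4/\alpha}a(k)$, and in every case
$$|s|\le CL^{5+4/\alpha}n^\delta\,a(k)/K^2.\tag{5.3}$$

*Step 2: the effect of a shift.* Let $\varphi$ be the characteristic function of $F$. For small $\omega>0$,
$$1-|\varphi(\omega)|^2=E[1-\cos\omega(X_1-X_2)]\ge(1-\cos\tfrac12)\,P(1<\omega X_1\le2)\,P(\omega X_2\le\tfrac12)\ge\bar F(1/\omega)/C.$$
Fix a sufficiently small $\omega_0>0$. By Potter's bounds, $k\bar F(1/\omega)\ge(a(k)\omega)^{\alpha/2}/C$ for $1/a(k)\le\omega\le\omega_0$. Hence $\int_0^{\omega_0}|\varphi|^k\le C/a(k)$. Since $F$ has a density, $\sup_{\omega\ge\omega_0}|\varphi(\omega)|<1$.

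Esseen's inequality [23, Lemma 1.16], which is the first inequality below, now gives for every $h>0$
$$\sup_xF^{*k}([x,x+h])\le Ch\int_{-1/h}^{1/h}|\varphi(\omega)|^kd\omega\le C\big(h/a(k)+e^{-k/C}\big).$$
Take $h=a(k)/(C_1K^2)$ with $C_1$ large. Since $k\ge L^2$ and $K^2\le2^L$, the right side is less than $K^{-2}$. For the law $F^{*k}$, each of the $K^2$ equal subintervals of $(0,1)$ therefore has width at least $h$.

Apply Lemma 3.2 to $F^{*k}$, with parameter $K^2$, with $m=\lambda=L^2$, and with the function $x\mapsto F^{*(n-kL^2)}[g_x]$. By (5.3) and $n\le2^L=2^{3\ell}t^{10}$,
$$\left|\log\frac{F^{*n}[g_s]}{F^{*n}[g]}\right|\le CL^{5+4/\alpha}n^\delta K^{-2}\le CL^{5+4/\alpha}\,2^{3\delta\ell}\,t^{10\delta-10}.$$
If $t\ge\ell^{30+24/\alpha}2^{\delta\ell}$, this is at most $Ct^{1/6}t^3t^{-9}=CK^{-7/6}$, which proves (5.2).

The proof of Theorem 4.1 now applies with this lower bound on $t$ in place of $\ell^{20}$. For $\alpha=1$, take $\delta=\min(1/10,\gamma/200)$. ■

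Since $\ell_b\sim\alpha\log_2b$ under (5.1), the choice $\varepsilon=1/\ell_b$ gives the following.

**Corollary 5.2** *With the assumptions and inputs of Theorem 5.1, there are unbiased estimators whose expected work per replication is bounded uniformly in $b$ and $N$, and for which*
$$\lim_{b\to\infty}\ \sup_{\text{laws of }N}\ \frac{E[\hat\rho_b^2]}{\rho_b^2}=1.$$
*The set-up work is $O((\log b)^C)$ if $\alpha\ne1$. If $\alpha=1$ it is $O(b^\gamma)$ for any prescribed $\gamma>0$, and it is $O((\log b)^C)$ if $H$ is available.*

When $E[z^N]<\infty$ for some $z>1$, one has $\rho_b\sim E[N]\bar F(b)$ [9, Section 4]. The corollary then gives $E[\hat\rho_b^2]/\bar F(b)^2\to E[N]^2$, which is the bound of [9, Theorem 4.1] with $\varepsilon=0$.

## Appendix

We show that a change of measure which generates the summands one at a time cannot have both bounded relative error and bounded work for all $N$.

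Let $k\ge1$ be an integer, and suppose $E[X_1]>0$ and $E[X_1^{2k}]<\infty$. This includes (5.1) with $\alpha>2k$. Let $P(N\ge n)=n^{-p}$ with $0<p<k$.

Let $\nu$ be any sampling law for $(N,X_1,\dots,X_N)$ that dominates the true law $P$ on $\{S_N>b\}$, and put $\hat p=I_{\{S_N>b\}}\,dP/d\nu$. Such a scheme generates at least $\tau=\min(N,\inf\{i:S_i>b\})$ summands. We claim that, uniformly in $\nu$,
$$E_\nu[\tau]\cdot\frac{E_\nu[\hat p^2]}{\rho_b^2}\ge(1-o(1))\frac b{2E[X_1]}\qquad(b\to\infty).$$

Put $n=\lfloor b/(2E[X_1])\rfloor$ and $A=\{S_N>b,\ \tau>n\}$. The central moment of $S_n$ of order $2k$ is $O(n^k)$, so Markov's inequality gives
$$\rho_b-P(A)\le P(S_n>b)=O(b^{-k}).$$
By the law of large numbers, $\rho_b\ge P(N\ge4n)P(S_{4n}>b)\ge b^{-p}/C$ for large $b$. Hence $P(A)\sim\rho_b$. By the Cauchy–Schwarz inequality,
$$P(A)^2=\big(E_\nu[\hat p\,I_A]\big)^2\le\nu(A)\,E_\nu[\hat p^2]\le\frac{E_\nu[\tau]}n\,E_\nu[\hat p^2],$$
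which proves the claim. ■
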